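\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}
\begin{center}
{\LARGE\bf Second-order asymptotic quantum estimation theory for displaced thermal states and other families\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how fast the precision of joint measurements on $n$ samples approaches its limit. For the displaced thermal states we determine the exact $1/n$ term for every positive definite weight matrix, and we construct a measurement attaining it. This follows from a general theorem on finite-dimensional and Gaussian families. The theorem also gives the $1/n$ term in closed form for full state tomography at faithful states with distinct eigenvalues.
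\end{abstract}

\section{Introduction}
In quantum estimation, unlike classical estimation, the precision per sample depends on how many samples are measured together. For a family $\{\rho_\theta\}$ on $\mathcal H$ and a weight matrix $G>0$, put
\[
C^n_\theta(G):=\inf\{\Tr G(J^M_\theta)^{-1}\mid M\text{ is a POVM on }\mathcal H^{\otimes n}\},
\]
where $J^M_\theta$ is the Fisher information matrix of the outcome. The sequence $nC^n_\theta(G)$ connects two cases. Its first term is the bound $C^{NQC}_\theta(G)$ without quantum correlation, and its limit is the bound $C^{QC}_\theta(G)$ with quantum correlation. We take these expressions, given in \cite{H98}, as definitions.

For the displaced thermal states with unknown amplitude and photon number, Hayashi \cite{H98} stated that
\begin{equation}\label{old}
C^{NQC}_\theta(G)>C^{QC}_\theta(G)=C^R_\theta(G)
\end{equation}
for block-diagonal $G$, where $C^R_\theta$ is the RLD bound \cite{YL,Hol}. The proof of the strict inequality was omitted there. The limit $C^{QC}_\theta$ has since been identified with the Holevo bound $C^H_\theta$ for broad classes of families \cite{HM,KG,YFG,YCH}.

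Less is known about the approach to the limit. In finite dimension, Conlon et al.\ \cite{CSLA} showed that a single-sample gap persists for every $n$ at faithful states. They also showed that the Nagaoka--Hayashi lower bound converges at the rate $O(n^{-1/2})$. For numerical methods, see Zhang and Hayashi \cite{ZH}. The closest work is by Aziz, Smerzi and Wang \cite{ASW}. They treat finite-dimensional {\it compatible} families, those whose SLDs have vanishing mean commutators, and prove that the gap is $0$, $\Theta(n^{-1})$ or $\Theta(n^{-1/2})$. Their constants are obtained in limits where a splitting of eigenvalues tends to zero. The displaced thermal family is not compatible, and neither is full tomography away from the maximally mixed state.

Our aim is to find the exact coefficient $\kappa$ in
\begin{equation}\label{aim}
nC^n_\theta(G)=C^H_\theta(G)+\frac{\kappa}{n}+o\Big(\frac1n\Big)
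\end{equation}
at a fixed state, without assuming compatibility or finite dimension. Section 2 states the general theorem and proves the lower bound. Section 3 evaluates $\kappa$ for the displaced thermal states, which sharpens (\ref{old}) and extends it to all $G>0$, and for full tomography. Section 4 constructs the measurement.

\section{Second-order Estimation Theory}
We fix $\theta\in\mathbb R^d$, omit it from the notation, and put $\rho_n:=\rho^{\otimes n}$ and $\eps:=n^{-1/2}$. A linear change of parameters gives $G=I$, which we assume in Sections 2 and 4. A POVM $M$ on $\mathcal H^{\otimes n}$ with square integrable outcome $y\in\mathbb R^d$ is called {\it locally unbiased} if
\[
\int y_j\,\tr(\partial_i\rho_n)M(dy)=\sqrt n\,\delta_{ij}.
\]
By the classical Cram\'er--Rao inequality and its equality case, $nC^n$ is the infimum of $\int|y|^2\tr\rho_nM(dy)$ over these POVMs.

\subsection{Regular families and the first-order bound}
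Assume that $\rho$ is faithful. Operators are considered on the linear span of the eigenvectors of $\rho$, which they and their adjoints leave invariant. Put $\av X:=\tr\rho X$ and $\Delta X:=\rho X\rho^{-1}$. We say that $X$ has {\it frequency} $\omega$ if $\Delta X=e^\omega X$.

The family is called {\it regular} if there is a finite-dimensional complex space $\g$ of operators with the following properties.
\begin{itemize}
\item[(A1)] $\g$ is closed under adjoints and is spanned by operators having a frequency. Its elements have mean zero, and $P\rho^{1/2}$ is Hilbert--Schmidt for every product $P$ of them.
\item[(A2)] $[X,Y]_0:=[X,Y]-\av{[X,Y]}\in\g$ for $X,Y\in\g$.
\item[(A3)] $\partial_j\rho=\rho L_j$ with linearly independent $L_1,\dots,L_d\in\g$.
\end{itemize}
Let $\g_0$ be the set of elements of $\g$ which commute with $\rho$.

There are two main classes of examples, both assumed to have linearly independent derivatives. For a faithful finite-dimensional family, take all operators of mean zero. Then $\g_0$ is commutative if the eigenvalues of $\rho$ are distinct. For a faithful Gaussian family on finitely many modes, take the mean-zero polynomials of degree at most two in the quadratures. By the Williamson normal form, $\g_0$ is then commutative if the symplectic eigenvalues are distinct.

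An operator having a frequency maps each eigenspace of $\rho$ into a single eigenspace, and these spaces are finite-dimensional. Hence traces can be rearranged block by block. In particular,
\begin{equation}\label{kms}
\av{XY}=\av{Y\Delta X},
\end{equation}
and operators of nonzero frequency have mean zero.

Call Hermitian $X_1,\dots,X_d\in\g$ {\it feasible} if $\av{L_iX_j}=\delta_{ij}$. Put $Z_{ij}:=\av{X_iX_j}$. For $u\in\mathbb C^d$ we write $X_u:=\sum_ju_jX_j$, and likewise for other $d$-tuples. The Holevo bound may be computed inside the $\Delta$-invariant space $\g$ \cite{Hol,HM}:
\[
C^H=\min_{X\text{ feasible}}\big(\Tr\re Z+\Tr|\im Z|\big)
=\min_{X\text{ feasible}}\ \max_{W\ge0,\ \re W=I}\Tr WZ .
\]
The function $\Tr WZ$ is linear in $W$ and convex in $X$. It is coercive in $X$, uniformly in $W$, because $\av{Y^*Y}$ and $\av{YY^*}$ define equivalent norms on $\g$. Therefore it has a saddle point $(X,W)$, which we fix from now on.

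We will single out two cases.
\begin{itemize}
\item[(L)] $\dim\g=d$. Then $X$ is the only feasible point, $Z^T$ is the inverse of the RLD Fisher information matrix, and $C^H=C^R$. In this case we take $W=I+\operatorname{sgn}(i\im Z)$.
\item[(T)] Every nonzero real $u\in\ker\im Z$ satisfies $u\in\ran W$ and $X_u\notin\g_0$.
\end{itemize}
Case (L) contains the displaced thermal family, the family of all Gaussian states and the family of all states in finite dimension. Case (T) contains all regular families with invertible $\im Z$. With $W=I$, it also contains the compatible families in which no nonzero $X_u$ commutes with $\rho$.

Put $V_*:=\re Z+|\im Z|$. This real matrix satisfies $V_*\ge Z$, $V_*\ge\bar Z$ and $\Tr W(V_*-Z)=0$. Hence
\begin{equation}\label{slack}
(V_*-Z)u=0\qquad(u\in\ran W).
\end{equation}
Let $\mathcal A:=\{X_u\mid u\in\ran W\}$. For $u,v\in\ran W$, the number $\av{X_uX_v}=u^TV_*v$ is symmetric in $u,v$, and $\av{[X_u^*,X_u]}=u^*(V_*-\bar Z)u$. Thus
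\begin{equation}\label{iso}
\av{[A,B]}=0,\qquad \av{[A^*,A]}\ge0\qquad(A,B\in\mathcal A).
\end{equation}
Put $Y^\sharp:=\Delta(Y^*)$, and define a Hermitian form on $\mathcal A$ by
\[
\gamma(A,B):=\av{[A^\sharp,B]}=\av{A^*(\Delta^{-1}-1)B}.
\]
By (\ref{kms}) and (\ref{iso}), $\gamma(A,A)\ge\av{A^*(\Delta+\Delta^{-1}-2)A}$. So $\gamma$ is nonnegative, and its null space is $\mathcal A\cap\g_0$.

Write $W=\sum_{\alpha}u_\alpha u_\alpha^*$ with linearly independent $u_\alpha$, and put
\[
A_\alpha:=X_{u_\alpha},\qquad C_{\alpha\beta}:=[A_\alpha,A_\beta]\in\g .
\]
After a unitary mixing of the $u_\alpha$, we may assume that
\[
\gamma(A_\alpha,A_\beta)=\gamma_\alpha\delta_{\alpha\beta}.
\]
Since $\re W=I$, the vectors $u_\alpha,\bar u_\alpha$ span $\mathbb C^d$.

In case (L), equation (\ref{kms}) shows that $X_u\in\g_0$ exactly when $u\in\ker\im Z$, and $W=I$ on this kernel. We then choose the $u_\alpha$ with $\gamma_\alpha=0$ as a real orthonormal basis of the kernel. The other $u_\alpha$ are orthogonal to them.

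\subsection{The second-order coefficient}
The closed-form coefficient is
\begin{equation}\label{k0}
\kappa_0:=\sum_{\alpha<\beta}\frac1{\gamma_\alpha+\gamma_\beta}
\left(\av{C_{\alpha\beta}^*C_{\alpha\beta}}
-\sum_\delta\frac{|\av{[A_\delta,C_{\alpha\beta}]}|^2}{\gamma_\alpha+\gamma_\beta+\gamma_\delta}\right).
\end{equation}
A term with $\gamma_\alpha=\gamma_\beta=0$ is read as $0$ if $C_{\alpha\beta}=0$, and as $\infty$ otherwise.

The general coefficient is defined in the Gaussian limit. For $Y\in\g$, let $F(Y):=\eps\sum_{k=1}^nY^{(k)}$, where $Y^{(k)}$ acts on the $k$-th sample. Then
\begin{equation}\label{comm}
[F(X),F(Y)]=\av{[X,Y]}+\eps F([X,Y]_0).
\end{equation}
As in \cite{Hol}, we add finitely many auxiliary modes in the vacuum $|0\rangle$. On them we take real linear combinations $c_1,\dots,c_d$ of the quadratures with $\langle0|c_ic_j|0\rangle=(V_*-Z)_{ij}$. They satisfy
\begin{equation}\label{aux}
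[c_i,c_j]=-2i\im Z_{ij},\qquad c_{u_\alpha}|0\rangle=0,\qquad c_u=0\quad(u\in\ker\im Z).
\end{equation}
We regard $\Omega_n:=\rho_n^{1/2}\otimes|0\rangle$ as a Hilbert--Schmidt vector. Inner products are antilinear in the first argument.

Let $P$ be a noncommutative polynomial in the auxiliary creation and annihilation operators and in symbols $\Phi(Y)$, linear in $Y\in\g$. In $P\Omega_n$ we substitute $F(Y)$ for $\Phi(Y)$. By the algebraic central limit theorem \cite{GW}, $\av{P_1\Omega_n,P_2\Omega_n}$ converges to the sum over pairings given by Wick's formula. Dividing by the null vectors of the limit, we obtain an algebraic Fock space $\mathcal F$. The class of $P$ is written $P\Omega$. On $\mathcal F$ we have $[\Phi(X),\Phi(Y)]=\av{[X,Y]}$.

Define the {\it primed operators} by $Y'P\Omega:=P\Phi(Y)\Omega$. For finite $n$, $Y'$ is right multiplication by $F(\Delta^{-1/2}Y)$, whose adjoint is $(Y^\sharp)'$. Hence $Y'$ is well defined on $\mathcal F$, has the adjoint $(Y^\sharp)'$, and commutes with left multiplications. Put
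\[
y_j:=\Phi(X_j)+c_j,\qquad D_\alpha:=y_{u_\alpha}-A_\alpha'.
\]
The $y_j$ commute with each other, and
\begin{equation}\label{ccr}
D_\alpha P\Omega=[y_{u_\alpha},P]\Omega,\qquad[D_\alpha,D_\beta]=0,\qquad[D_\alpha,D_\beta^*]=\gamma_\alpha\delta_{\alpha\beta}.
\end{equation}
If $\gamma_\alpha=0$, then $y_{u_\alpha}=\Phi(A_\alpha)$ is central, so $D_\alpha=0$.

We call a polynomial {\it quadratic} if its terms have degree $0$ or $2$. Let $\mathcal E$ be the finite-dimensional space of vectors $P\Omega$ with $P$ quadratic in the $\Phi(Y)$ and the $c_j$. Define
\[
\kappa:=\min\Big\{\sum_\alpha\|e_\alpha\|^2\ \Big|\ e_\alpha\in\mathcal E\text{ satisfy (C1) and (C2)}\Big\},
\]
where $\min\emptyset=\infty$ and the conditions are as follows.
\begin{itemize}
\item[(C1)] $D_\alpha e_\beta-D_\beta e_\alpha=-C_{\alpha\beta}'\Omega$ for all $\alpha,\beta$.
\item[(C2)] If $\sum_\alpha v_\alpha u_\alpha$ is a real vector, then $\av{H\Omega,\sum_\alpha v_\alpha e_\alpha}$ is real for every Hermitian quadratic polynomial $H$ in the primed operators.
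\end{itemize}
This is a finite least-squares problem whose data are single-sample expectations.

\begin{theorem}
For a regular family and a weight matrix $G>0$, the following hold.
\begin{itemize}
\item[\rm(i)] $\displaystyle\liminf_{n\to\infty}n\,(nC^n-C^H)\ge\kappa\ge\kappa_0$.
\item[\rm(ii)] If $\g_0$ is commutative, then $nC^n-C^H=O(1/n)$.
\item[\rm(iii)] If $\g_0$ is commutative and {\rm(L)} or {\rm(T)} holds, then
\[
nC^n=C^H+\frac\kappa n+o\Big(\frac1n\Big).
\]
Here $\kappa=\kappa_0$ in case {\rm(L)}, and also when $\im Z$ is invertible.
\end{itemize}
\end{theorem}

For compatible families in the limit of weak splitting, a commutative least-squares problem like (C1) appears in \cite{ASW}, together with a two-parameter solution of the same shape as (\ref{k0}).

We first relate the two coefficients.

\begin{lemma}\label{closed}
The minimum of $\sum_\alpha\|e_\alpha\|^2$ under {\rm(C1)} alone is $\kappa_0$. If it is finite, it is attained by vectors $e^0_\beta=-\sum_\alpha D_\alpha^*\eta_{\alpha\beta}$, where each $\eta_{\alpha\beta}$ is a linear combination of the $y_j\Omega$ and the $Y'\Omega$.
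\end{lemma}
\begin{proof}
If $\gamma_\alpha=\gamma_\beta=0$ and $C_{\alpha\beta}\ne0$ for some pair, then (C1) has no solution. Otherwise put
\[
\tau_{\delta\alpha\beta}:=\frac{\av{[A_\delta,C_{\alpha\beta}]}}{\gamma_\alpha+\gamma_\beta+\gamma_\delta},\qquad
\eta_{\alpha\beta}:=\frac{C_{\alpha\beta}'\Omega-\sum_\delta\tau_{\delta\alpha\beta}D_\delta^*\Omega}{\gamma_\alpha+\gamma_\beta},
\]
both being $0$ when $\gamma_\alpha=\gamma_\beta=0$. By (\ref{ccr}), $D_\delta\eta_{\alpha\beta}=\tau_{\delta\alpha\beta}\Omega$. The Jacobi identity gives $\tau_{\alpha\delta\beta}-\tau_{\beta\delta\alpha}=\tau_{\delta\alpha\beta}$. Therefore
\[
D_\alpha e^0_\beta-D_\beta e^0_\alpha
=-(\gamma_\alpha+\gamma_\beta)\eta_{\alpha\beta}-\sum_\delta\tau_{\delta\alpha\beta}D_\delta^*\Omega=-C_{\alpha\beta}'\Omega .
\]
Every solution $e$ of (C1) satisfies
\[
\sum_\beta\av{e^0_\beta,e_\beta}=\sum_{\alpha<\beta}\av{\eta_{\alpha\beta},C_{\alpha\beta}'\Omega}=\kappa_0 .
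\]
So $e^0$ has squared norm $\kappa_0$ and is orthogonal to $e-e^0$.
\end{proof}

Thus $\kappa\ge\kappa_0$. If $\im Z$ is invertible, then by (\ref{slack}) $\ran W$ contains no nonzero real vector. In that case (C2) is empty and $\kappa=\kappa_0$.

\subsection{The lower bound}
Let $M$ be a POVM on $\mathcal H^{\otimes n}$ with square integrable outcome. By Naimark's theorem, it is given by an isometry $\iota$ and commuting self-adjoint operators, which we again denote by $y_j$. Put $\Psi:=\iota\rho_n^{1/2}$. Let $Y'$ be right multiplication by $F(\Delta^{-1/2}Y)$, and let $D_\alpha:=y_{u_\alpha}-A'_\alpha$.

The moments of the primed operators in $\Psi$ do not depend on $M$, and they converge to the moments in $\Omega$. By (\ref{comm}) and (\ref{iso}),
\begin{equation}\label{exact1}
[D_\alpha,D_\beta]=-\eps C_{\alpha\beta}' .
\end{equation}
An identity of this kind also underlies the converse in \cite{ASW}. For real $u$ and a Hermitian polynomial $H$ in the primed operators, we have
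\begin{equation}\label{exact2}
\av{H\Psi,(y_u-X_u')\Psi}=\av{H\Psi,y_u\Psi}-\av{H\rho_n^{1/2},F(X_u)\rho_n^{1/2}}\in\mathbb R,
\end{equation}
because left and right multiplications commute.

Define $\hat X_j\in\g$ by $\av{Y^*\hat X_j}=\av{Y'\Psi,y_j\Psi}$ for all $Y\in\g$.

\begin{lemma}\label{excess}
The $\hat X_j$ are Hermitian, and $\int y_j\tr(\partial_i\rho_n)M(dy)=\sqrt n\av{L_i\hat X_j}$. If $M$ is locally unbiased, then
\[
\int|y|^2\tr\rho_nM(dy)-C^H=\sum_\alpha\|D_\alpha\Psi\|^2 .
\]
\end{lemma}
\begin{proof}
By (\ref{kms}),
\[
\av{\hat X_jY}=\av{(Y^\sharp)^*\hat X_j}=\av{(Y')^*\Psi,y_j\Psi}=\av{y_j\Psi,Y'\Psi}=\av{\hat X_j^*Y}.
\]
The third equality holds for bounded truncations of $y_j$, and hence for $y_j$. So $\hat X_j$ is Hermitian. The second claim follows from $\partial_i\rho_n=\sqrt n\,\rho_nF(L_i)$.

If $M$ is locally unbiased, then $\hat X$ is feasible. Since $X$ minimizes $\Tr WZ$ on the affine space of feasible points,
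\[
\re\sum_\alpha\av{A_\alpha'\Psi,y_{u_\alpha}\Psi}=\re\sum_\alpha\av{A_\alpha^*\hat X_{u_\alpha}}=\sum_\alpha\av{A_\alpha^*A_\alpha}=C^H.
\]
Now expand $\sum_\alpha\|D_\alpha\Psi\|^2$ and use $\sum_\alpha|y_{u_\alpha}|^2=|y|^2$.
\end{proof}

To prove (i), it suffices to consider locally unbiased POVMs along a subsequence on which $\|D_\alpha\Psi\|=O(\eps)$. No higher moments of $y$ are assumed, so we truncate.

\begin{lemma}\label{rigid}
Along such a subsequence there are $R_n\to\infty$ such that, with $\chi:=1_{\{|y|\le R_n\}}$,
\[
\av{\chi\Psi,T\chi\Psi}\to\av{\Omega,T\Omega}
\]
for every polynomial $T$ in the $y_j$ and the primed operators.
\end{lemma}
\begin{proof}
First use a fixed radius $R$. Then every polynomial applied to $\chi\Psi$ has bounded norm, and $D_\alpha\chi\Psi=\chi D_\alpha\Psi=O(\eps)$.

Since the $u_\alpha,\bar u_\alpha$ span $\mathbb C^d$, we can write $T$ as a polynomial in the $D_\alpha$, the $D_\alpha^*$ and the primed operators. The commutator of two of these is the same scalar as on $\mathcal F$, plus $\eps$ times a primed operator. Move each $D_\alpha$ to the right and each $D_\alpha^*$ to the left. This gives a polynomial $T_0$ in the primed operators alone, independent of $R$, with
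\[
\av{\chi\Psi,T\chi\Psi}=\av{\chi\Psi,T_0\Psi}+O_R(\eps),\qquad\av{\Omega,T\Omega}=\av{\Omega,T_0\Omega}.
\]
By Lemma \ref{excess} and Chebyshev's inequality, $\|(1-\chi)\Psi\|=O(1/R)$ uniformly in $n$. Also $\|T_0\Psi\|$ is bounded and $\av{\Psi,T_0\Psi}\to\av{\Omega,T_0\Omega}$. A diagonal choice of $R_n$ over the countably many monomials in a basis finishes the proof.
\end{proof}

\begin{proof}[Proof of {\rm(i)}]
Let $\ell_{\alpha\beta}=-\ell_{\beta\alpha}$ be linear combinations of the $y_j$ and the primed operators. Let $(v^k,H_k)$ be finitely many pairs as in (C2). Put
\[
T_\beta:=\sum_\alpha D_\alpha^*\ell_{\alpha\beta}+i\sum_k\overline{v^k_\beta}\,H_k,\qquad
s:=-\re\sum_{\alpha<\beta}\av{\ell_{\alpha\beta}\Omega,C_{\alpha\beta}'\Omega}.
\]
Then $T_\beta\Omega\in\mathcal E$. Both sides of (C1) lie in the span of the $y_j\Omega$ and the $Y'\Omega$. So (C1) and (C2) say exactly that $\re\sum_\beta\av{T_\beta\Omega,e_\beta}=s$ for all these choices. By finite-dimensional least-squares duality,
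\begin{equation}\label{dual}
\kappa=\sup\Big(2s-\sum_\beta\|T_\beta\Omega\|^2\Big),
\end{equation}
and this includes the case $\kappa=\infty$.

Fix one choice. We claim that
\[
\eps^{-1}\re\sum_\beta\av{T_\beta\chi\Psi,D_\beta\Psi}\to s .
\]
By (\ref{exact1}), the terms with $\ell_{\alpha\beta}$ add up to $-\re\sum_{\alpha<\beta}\av{\ell_{\alpha\beta}\chi\Psi,C_{\alpha\beta}'\chi\Psi}$. This tends to $s$ by Lemma \ref{rigid}. By (\ref{exact2}), the terms with $H_k$ vanish when $\chi$ is removed. Removing $\chi$ costs $o(1)$, since
\[
\|(1-\chi)H_k\Psi\|^2\le\|(1-\chi)\Psi\|\,\|H_k^2\Psi\|\to0 .
\]
This proves the claim. Next,
\[
\eps^{-2}\|D_\beta\Psi\|^2\ge2\eps^{-1}\re\av{T_\beta\chi\Psi,D_\beta\Psi}-\|T_\beta\chi\Psi\|^2 .
\]
Sum over $\beta$ and let $n\to\infty$. Lemmas \ref{excess} and \ref{rigid} and equation (\ref{dual}) give (i).
\end{proof}

Parts (ii) and (iii) are proved in Section 4.

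\section{Displaced thermal states family and the full family}
\subsection{Complex amplitude and expected photon number}
Consider
\[
\rho_{\zeta,N}=\frac1{\pi N}\int_{\mathbb C}e^{-|\zeta-\alpha|^2/N}|\alpha\rangle\langle\alpha|\,d^2\alpha,\qquad
\zeta=\frac{\theta^1+i\theta^2}{\sqrt2},\quad N=\theta^3>0 .
\]
For an arbitrary weight matrix $G>0$, write
\[
G=\begin{pmatrix}G_1&g\\ g^T&g_0\end{pmatrix},\qquad
g_*:=g_0-g^TG_1^{-1}g,\qquad
r:=\frac{\Tr G_1-2\sqrt{\det G_1}}{\Tr G_1+2\sqrt{\det G_1}},
\]
where $G_1$ is $2\times2$. Then $g_*>0$ and $0\le r<1$. We will show that
\begin{equation}\label{thermal}
nC^n(G)=C^R(G)+\frac{g_*\,k(N,r)}n+o\Big(\frac1n\Big),
\end{equation}
where
\begin{align*}
C^R(G)&=\Big(N+\frac12\Big)\Tr G_1+\sqrt{\det G_1}+g_0N(N+1),\\
k(N,r)&:=N(N+1)\,\frac{(N+1)^3-rN(N+1)-r^2N^3}{\big((N+1)^2-rN^2\big)^2}.
\end{align*}
In particular, $nC^n(I)=(N+1)(N+2)+N/n+o(1/n)$.

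By a displacement and a phase rotation, we may assume that $\zeta=0$ and $G_1=\operatorname{diag}(p^2,q^2)$ with $p,q>0$. Let $a=(Q+iP)/\sqrt2$ and $B:=a^*a-N$. Then $\Delta a=\frac{N+1}Na$, and the RLDs span $\g=\operatorname{span}\{a,a^*,B\}$. So (L) holds, and $\g_0=\mathbb CB$ is commutative.

The feasible point is $(Q,P,B)$. Put $h:=G_1^{-1}g$. In coordinates with weight $I$, the feasible point becomes
\[
X_1=p(Q+h_1B),\qquad X_2=q(P+h_2B),\qquad X_3=\sqrt{g_*}\,B.
\]
We can take $u_1=(1,-i,0)^T$ and $u_2=(0,0,1)^T$. With $\mu:=(p+q)/\sqrt2$ and $\nu:=(p-q)/\sqrt2$, we obtain
\begin{gather*}
A_1=\mu a^*+\nu a+(ph_1-iqh_2)B,\qquad A_2=\sqrt{g_*}\,B,\\
\gamma_1=\mu^2\frac{N+1}N-\nu^2\frac N{N+1},\qquad\gamma_2=0,\qquad C_{12}=\sqrt{g_*}\,(\nu a-\mu a^*).
\end{gather*}
Moreover $\av{[A_1,C_{12}]}=-2\mu\nu\sqrt{g_*}$ and $\av{[A_2,C_{12}]}=0$. Since $\nu^2/\mu^2=r$, formula (\ref{k0}) gives
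\[
\kappa_0=g_*\left(\frac{\mu^2(N+1)+\nu^2N}{\gamma_1}-\frac{2\mu^2\nu^2}{\gamma_1^2}\right)=g_*\,k(N,r).
\]
Now (\ref{thermal}) follows from the Theorem.

Because $r<1$, we have $k(N,r)>0$. Repeating a measurement $m$ times shows that $nC^n\ge mnC^{mn}$. Taking $m$ large in (\ref{thermal}), we find
\[
C^{NQC}(G)\ge nC^n(G)>C^{QC}(G)=C^R(G)\qquad\text{for all }n\ge1,\ G>0 .
\]
This contains (\ref{old}).

We can also decide when the measurement of \cite{H98} is optimal to second order. It concentrates the amplitude in one mode, applies the heterodyne to that mode, and counts photons in the other $n-1$ modes. Use the squeezed heterodyne which is optimal for $G_1$. Its outcome has covariance $\Sigma=(N+\frac12)I+\frac12\operatorname{diag}(q/p,p/q)$, so
\[
J^M=n\Sigma^{-1}\oplus\Big(\frac{n-1}{N(N+1)}+\frac12\Tr\Sigma^{-2}\Big).
\]
Substituting $\frac12\Tr\Sigma^{-2}=\big((N+1-rN)^2+r\big)\big/\big((N+1)^2-rN^2\big)^2$ gives
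\[
n\Tr G(J^M)^{-1}=C^R(G)+\frac{g_0\,k(N,r)}n+O(n^{-2}).
\]
Hence this measurement is optimal to second order exactly when $g=0$. Otherwise its excess is too large by the factor $g_0/g_*$, which is unbounded over $G$.

\subsection{Estimation of a completely unknown state}
Consider all states on $\mathbb C^m$, at $\rho=\operatorname{diag}(p_1,\dots,p_m)$ with $p_1>\dots>p_m>0$. This is case (L), so (\ref{k0}) is the coefficient for every $G>0$. We evaluate it when $G$ is the SLD Fisher information matrix.

In coordinates with weight $I$, the $X_j$ are orthonormal for $\re\av{XY}$. The $A_\alpha$ consist of a Hermitian orthonormal basis $B_1,\dots,B_{m-1}$ of $\g_0$ and the operators
\[
A_{ij}=\frac{2|j\rangle\langle i|}{\sqrt{p_i+p_j}}\quad(i<j),\qquad\text{with}\quad
\gamma_{ij}=\frac{4p_i(p_i-p_j)}{p_j(p_i+p_j)} .
\]
All double commutators are strictly triangular, so they have mean zero. Only the pairs $(A_{ij},B_s)$ and $(A_{ij},A_{jl})$ contribute to (\ref{k0}). Parseval's identity gives $\sum_s((B_s)_{ii}-(B_s)_{jj})^2=1/p_i+1/p_j$. Therefore
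\[
\kappa=\sum_{i<j}\frac{p_i+p_j}{p_i(p_i-p_j)}
+\sum_{i<j<l}\frac{16p_i}{(p_i+p_j)(p_j+p_l)(\gamma_{ij}+\gamma_{jl})}.
\]
For a spin $1/2$ state whose Bloch vector has length $0<t<1$, this reads
\[
nC^n=3+2t+\frac2{t(1+t)\,n}+o\Big(\frac1n\Big).
\]

\section{Construction of an estimator attaining $\kappa$}
Assume that $\g_0$ is commutative. The POVM is built in four steps.

(1) Attach the auxiliary modes in the vacuum and apply a small correcting unitary.

(2) Exchange the collective modes of the samples with auxiliary modes.

(3) Measure commuting quadratures of the auxiliary modes, and measure $F(\g_0)$ on the samples.

(4) Add a small polynomial correction to the outcome and remove the bias.

Steps (2) and (3) follow the pattern of \cite{H98}. The transfer of collective observables to bosonic modes was used for first-order optimality by Gu\c t\u a, Janssens and Kahn \cite{GJK} and by Tsang \cite{Ts}. Related interactions give the $O(1/n)$ bound in \cite{ASW}. We first compute the leading error of these two steps. Then we choose steps (1) and (4) to turn it into the minimizer defining $\kappa$.

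\subsection{The exchange}
On the part of $\g$ with frequency $\omega>0$, the form $\av{[X,Y^*]}=(e^\omega-1)\av{Y^*X}$ is an inner product. The maps $[\,\cdot\,,B]$ with Hermitian $B\in\g_0$ preserve this part, are self-adjoint, and commute. So there are $E_l\in\g$, of frequencies $\omega_l>0$, such that the $E_l$, the $E_l^*$ and $\g_0$ span $\g$, and
\[
\av{[E_l,E_k^*]}=\delta_{lk},\qquad[E_l,B]=\lambda_l(B)E_l .
\]
Here $\lambda_l(B)$ is real for Hermitian $B\in\g_0$.

Take further auxiliary modes $b_l$, distinct from those carrying the $c_j$, and include them in $\mathcal F$. Put
\[
K:=\sum_l\big(b_l^*F(E_l)-b_lF(E_l^*)\big).
\]
Let $\sigma$ be the product of $\rho_n$ and a fixed faithful thermal state of all auxiliary modes, chosen so that $b_l$ has frequency $\omega_l$. Then $K$ commutes with $\sigma$, whose eigenspaces are finite-dimensional. So $U_t:=e^{tK}$ is a well-defined unitary. Both $U_t$ and all our polynomials preserve the span $\mathcal D_n$ of the eigenvectors of $\sigma$.

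Write $X_j=\sum_l(x_{jl}E_l+\bar x_{jl}E_l^*)+X_j^0$ with $X_j^0\in\g_0$. With $U:=U_{\pi/2}$, define
\[
\hat y_j:=U^*\Big(\sum_l(x_{jl}b_l+\bar x_{jl}b_l^*)+c_j+F(X_j^0)\Big)U .
\]
The quadratures inside the brackets commute by (\ref{aux}). The $F(X_j^0)$ commute, are jointly diagonalizable, and act on another tensor factor. So the $\hat y_j$ have a joint spectral measure, which describes steps (2) and (3).

\begin{lemma}\label{swap}
Any fixed product of polynomials and of the $\hat y_j$, applied to $\Omega_n$, has norm bounded in $n$. There are quadratic polynomials $Q_j$, independent of $n$, such that
\[
\hat y_j=F(X_j)+c_j+\eps Q_j+\eps^2R_j ,
\]
and the same boundedness holds when the $R_j$ are allowed as factors.
\end{lemma}
\begin{proof}
Let each of $T_1,\dots,T_p$ be an auxiliary creation or annihilation operator, or an $F(Y)$ with $Y$ having a frequency. Put $T_i(t):=U_t^*T_iU_t$. Moving a power of $\sigma$ past $T_i(t)$ only produces a constant independent of $n$ and $t$. By H\"older's inequality for Schatten norms,
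\begin{align*}
\|T_1(t_1)\cdots T_p(t_p)\sigma^{1/2}\|_2&\le C\prod_i\|T_i\sigma^{1/(2p)}\|_{2p}\\
&=C\prod_i\big(\tr\sigma(T_i^*T_i)^p\big)^{1/(2p)}.
\end{align*}
The right side is bounded in $n$ by the central limit theorem. Since $\rho_n\otimes|0\rangle\langle0|\le C'\sigma$, such products are also bounded on $\Omega_n$, uniformly in $n$ and the $t_i$. This proves the first claim.

Let $\xi$ be linear in the $F(Y)$, $b_l$ and $b_l^*$. By (\ref{comm}), $[\xi,K]=\Lambda\xi+\eps\Gamma(\xi)$, where $\Gamma(\xi)$ is homogeneous of degree two. The linear maps $\Lambda$ and $\Gamma$ do not depend on $n$, and
\[
\Lambda b_l=F(E_l),\qquad\Lambda F(E_l)=-b_l,\qquad\Lambda F(\g_0)=0,
\]
together with the adjoint relations. Duhamel's formula gives
\[
U_t^*\xi U_t=e^{t\Lambda}\xi+\eps\int_0^tU_s^*\,\Gamma(e^{(t-s)\Lambda}\xi)\,U_s\,ds .
\]
Insert this formula once more for both factors in each term of $\Gamma$, and use $e^{\pi\Lambda/2}b_l=F(E_l)$. This gives the expansion. The remainder $R_j$ is a sum of integrals of products of the kind estimated above.
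\end{proof}

For the measurement of $\hat y$ we have $\Psi=\Omega_n$. By (\ref{aux}), $D_\alpha\Omega_n=\eps Q_{u_\alpha}\Omega_n+\eps^2R_{u_\alpha}\Omega_n$. Put
\[
e^{\rm ex}_\alpha:=Q_{u_\alpha}\Omega\in\mathcal F .
\]
Divide (\ref{exact1}), applied to $\Omega_n$, and (\ref{exact2}) by $\eps$, and let $n\to\infty$. By Lemma \ref{swap}, $e^{\rm ex}$ satisfies (C1) and (C2). It need not lie in $\mathcal E$.

\subsection{The corrections}
\begin{lemma}\label{correct}
In case {\rm(L)}, let $e=e^0$. In case {\rm(T)}, let $e_\alpha\in\mathcal E$ be any solution of {\rm(C1)} and {\rm(C2)}. Then there are a Hermitian polynomial $S$ and real polynomials $q_\alpha$, with $q_\alpha=0$ when $\gamma_\alpha>0$, such that
\[
e_\alpha=e^{\rm ex}_\alpha+iD_\alpha S\Omega+q_\alpha(y)\Omega\qquad\text{for all }\alpha.
\]
\end{lemma}
\begin{proof}
Put $f:=e-e^{\rm ex}$. Then $D_\alpha f_\beta=D_\beta f_\alpha$.

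{\it First, we find $\psi$ with $D_\beta\psi=f_\beta$ whenever $\gamma_\beta>0$.} We use the standard homotopy for the Koszul complex. The operator $\Box:=\sum_\alpha D_\alpha^*D_\alpha$ is nonnegative. It preserves the finite-dimensional spaces of vectors of bounded degree and fixed parity, and $D_\beta\Box=(\Box+\gamma_\beta)D_\beta$. Put
\[
\psi:=\sum_{\gamma_\alpha>0}D_\alpha^*(\Box+\gamma_\alpha)^{-1}f_\alpha .
\]
For $\gamma_\beta>0$ we get
\begin{align*}
D_\beta\psi&=\gamma_\beta(\Box+\gamma_\beta)^{-1}f_\beta+\sum_{\gamma_\alpha>0}D_\alpha^*(\Box+\gamma_\alpha+\gamma_\beta)^{-1}D_\alpha f_\beta\\
&=(\gamma_\beta+\Box)(\Box+\gamma_\beta)^{-1}f_\beta=f_\beta .
\end{align*}

{\it Next, we replace $\psi$ by a vector $iS\Omega$.} Call a polynomial $T$ {\it creating} if each of its terms begins with an auxiliary creation operator. Then $T^*\Omega=0$, and $T\Omega$ is orthogonal to $P\Omega$ for every polynomial $P$ in $\Phi$ alone. We can write
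\[
\psi=(P_1+iP_2+T)\Omega,
\]
where $T$ is creating and $P_1,P_2$ are Hermitian odd polynomials in $\Phi$ of degree at most three. Put
\[
\mathfrak h:=\{Y\in\g\mid\av{[X_u,Y]}=0\text{ for all }u\in\ker\im Z\}.
\]
We claim that $P_1$ can be taken as a polynomial in $\Phi(\mathfrak h)$. In case (L) this is clear, since $\mathfrak h=\g$.

In case (T) all $\gamma_\alpha$ are positive. Indeed, if $X_u\in\g_0$, then $\re u$ and $\im u$ lie in $\ker\im Z$ and also give elements of $\g_0$, so $u=0$. Now let $u\in\ker\im Z$ be real. By (T), $u=\sum_\alpha v_\alpha u_\alpha$ for some $v$. By (\ref{aux}) and (\ref{ccr}),
\[
\sum_\alpha v_\alpha f_\alpha=[\Phi(X_u),P_1+iP_2+T]\Omega .
\]
Take the inner product with $H\Omega$, for $H$ as in (C2). The result is real, because both $e$ and $e^{\rm ex}$ satisfy (C2). The term with $T$ contributes zero, the term with $iP_2$ is real, and the term with $P_1$ is purely imaginary. Hence $[\Phi(X_u),P_1]\Omega$ is orthogonal to all these $H\Omega$. It also lies in their complex span, so it is zero.

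Write $P_1$ in symmetric order, with symbol in the symmetric algebra over $\g$. The map from symbols to vectors of $\mathcal F$ is injective. This is because the top-degree part of a symbol is the top Fock component of its vector, and $\av{Y^*Y}>0$ for $Y\ne0$. On symbols, $[\Phi(X_u),\,\cdot\,]$ is the directional derivative extending $Y\mapsto\av{[X_u,Y]}$. A symbol annihilated by all these derivatives lies in the symmetric algebra over $\mathfrak h$. This proves the claim.

For $Y\in\mathfrak h$, the vector $(\av{[Y,X_j]})_j$ annihilates $\ker\im Z$. By (\ref{aux}), there is therefore $w\in\mathbb C^d$ such that $\Phi(Y)+c_w$ commutes with every $y_j$. In a monomial of $P_1$, replace each factor $\Phi(Y)$ by the corresponding $\Phi(Y)+c_w$. Applied to $\Omega$, the difference consists of creating terms and of monomials in $\Phi(\mathfrak h)$ of lower degree. By induction on the degree,
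\[
P_1\Omega=(P_0+T_1)\Omega,
\]
where $P_0$ commutes with every $y_j$ and $T_1$ is creating. Define the Hermitian polynomial $S$ by
\[
iS:=iP_2+(T+T_1)-(T+T_1)^* .
\]
Then $iS\Omega=\psi-P_0\Omega$, and $D_\alpha P_0\Omega=0$ by (\ref{ccr}). This settles the indices with $\gamma_\alpha>0$.

{\it Finally, let $\gamma_\beta=0$.} We are in case (L), $D_\beta=0$, and $B:=A_\beta\in\g_0$ is Hermitian. We must show that $f_\beta=q(y)\Omega$ with a real polynomial $q$.

We have $\hat y_{u_\beta}=U^*F(B)U$, and $F(B)+\eps\sum_l\lambda_l(B)b_l^*b_l$ commutes with $K$. Hence
\[
(\hat y_{u_\beta}-F(B))\Omega_n=-\eps\sum_l\lambda_l(B)\,U^*b_l^*b_lU\,\Omega_n .
\]
Dividing by $\eps$ and taking the limit, we obtain
\begin{equation}\label{central}
e^{\rm ex}_\beta=-\sum_l\lambda_l(B)\Phi(E_l^*)\Phi(E_l)\Omega=-\sum_l\lambda_l(B)e^{\omega_l}E_l'(E_l')^*\Omega .
\end{equation}
So $f_\beta$ is a polynomial in the $y_j$ and the primed operators, applied to $\Omega$.

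If $A$ and $A^\sharp$ both lie in $\mathcal A$, then $\gamma(A,A)=0$ by (\ref{iso}). Thus $\mathcal A\cap\mathcal A^\sharp\subset\g_0$. Since $2\dim\mathcal A=d+\dim\g_0$, it follows that $\mathcal A+\mathcal A^\sharp=\g$. So every primed operator is a linear combination of the $y_j$, $D_\alpha$ and $D_\alpha^*$. Reordering by (\ref{ccr}) gives
\[
f_\beta=q(y)\Omega+\sum_\alpha D_\alpha^*\phi_\alpha
\]
for a complex polynomial $q$ and some $\phi_\alpha\in\mathcal F$. Every $D_\alpha$ annihilates $q(y)\Omega$, and $D_\alpha f_\beta=D_\beta f_\alpha=0$. So the last sum is annihilated by every $D_\alpha$. It is therefore orthogonal to itself, and $f_\beta=q(y)\Omega$.

For a real polynomial $p$, we have $\av{p(y)\Omega,e^0_\beta}=0$ by the form of $e^0$. The number $\av{p(y)\Omega,e^{\rm ex}_\beta}$ is real by (\ref{central}). Hence $\av{p(y)\Omega,q(y)\Omega}$ is real. The choice $p=\im q$ gives $(\im q)(y)\Omega=0$, so we may take $q_\beta=\re q$.
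\end{proof}

\subsection{Evaluation of the error}
Let $S$ be a Hermitian polynomial and let $q_\alpha$ be real polynomials. We take either $S=0$ and $q_\alpha=0$, with $e=e^{\rm ex}$, or the data of Lemma \ref{correct}. We show that
\begin{equation}\label{upper}
\limsup_{n\to\infty}n\,(nC^n-C^H)\le\sum_\alpha\|e_\alpha\|^2 .
\end{equation}

For finite $n$ the operator $S$ need not be essentially self-adjoint, so we cut it off. Let $\mathcal N$ be the Friedrichs extension from $\mathcal D_n$ of
\[
1+S^2+\sum_j\hat y_j^2+\sum_\alpha q_\alpha(\hat y)^2 .
\]
Put $R:=\eps^{-1/4}$, and let $\Pi$ be the spectral projection of $\mathcal N$ for $[0,R^2]$. Let $T$ be the closure of any of $1$, $S$, $\hat y_j$, $q_\alpha(\hat y)$. Then $\|T\phi\|\le\|\mathcal N^{1/2}\phi\|$, so
\[
\|T\Pi\|\le R,\qquad\|T(1-\Pi)\phi\|\le R^{-3}\|\mathcal N^2\phi\| .
\]
In particular, $S_\Pi:=\Pi S\Pi$ is self-adjoint with norm at most $R$. The unitary in step (1) is $e^{i\eps S_\Pi}$.

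Let $\phi=P\Omega_n$ for a fixed polynomial $P$. By Lemma \ref{swap}, $\|\mathcal N^2\phi\|$ and $\|\mathcal N^2S\phi\|$ are bounded in $n$. We have
\begin{gather*}
e^{i\eps S_\Pi}=1+i\eps S_\Pi+\Pi\,O(\eps^2R^2),\\
(S-S_\Pi)\phi=\Pi S(1-\Pi)\phi+(1-\Pi)S\phi .
\end{gather*}
Therefore
\begin{equation}\label{cut}
Te^{i\eps S_\Pi}\phi=T\phi+i\eps TS\phi+O(\eps^2R^3+\eps R^{-2}),
\end{equation}
and the error is $O(\eps^{5/4})$.

In step (4) we first replace the outcome $\hat y$ by $\hat y+\eps\sum_\beta q_\beta(\hat y)u_\beta$. A nonzero $q_\beta$ occurs only in case (L) with $\gamma_\beta=0$. There $u_\beta$ is a real unit vector orthogonal to the other $u_\alpha$. So the new outcome is real, and the change adds $\eps q_\alpha(\hat y)$ to $\hat y_{u_\alpha}$.

For this POVM, $\Psi=e^{i\eps S_\Pi}\Omega_n$ and $Y'\Psi=e^{i\eps S_\Pi}F(Y)\Omega_n$. By (\ref{cut}) and Lemma \ref{swap},
\[
\eps^{-1}D_\alpha\Psi=\Big(Q_{u_\alpha}+i\big(y_{u_\alpha}S-S\Phi(A_\alpha)\big)+q_\alpha(y)\Big)\Omega_n+o(1),
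\]
where $y_j$ on the right is the polynomial $\Phi(X_j)+c_j$. The bracket is a fixed polynomial, and applied to $\Omega$ it gives $e_\alpha$. The vector $e_\alpha$ has even degree, so it is orthogonal to every $\Phi(Y)\Omega$. The central limit theorem now yields
\[
\eps^{-1}\|D_\alpha\Psi\|\to\|e_\alpha\|,\qquad
\av{Y^*(\hat X_{u_\alpha}-A_\alpha)}=\av{Y'\Psi,D_\alpha\Psi}=o(\eps).
\]

The $\hat X_j$ are Hermitian and the $u_\alpha,\bar u_\alpha$ span $\mathbb C^d$, so $\hat X_j=X_j+o(\eps)$. By Lemma \ref{excess}, multiplying the outcome by a real matrix $I+o(\eps)$ makes the POVM locally unbiased. This completes step (4), and it changes $D_\alpha\Psi$ only by $o(\eps)$. Lemma \ref{excess} then gives (\ref{upper}).

\begin{proof}[Proof of {\rm(ii)} and {\rm(iii)}]
Taking $e=e^{\rm ex}$ in (\ref{upper}) proves (ii). By (i), $\kappa$ is then finite. In case (T), take the minimizer defining $\kappa$ as $e$, and combine (\ref{upper}) with (i). In case (L), take $e=e^0$. Then the upper limit in (\ref{upper}) is at most $\kappa_0$, while by (i) the lower limit is at least $\kappa\ge\kappa_0$. So the limit exists and equals $\kappa=\kappa_0$.
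\end{proof}

\section{Conclusion}
We have determined the $1/n$ term of the attainable Cram\'er--Rao type bound for the displaced thermal states, for every positive definite weight matrix. The same formula (\ref{k0}) applies to the full finite-dimensional family and the full Gaussian family at faithful states with distinct eigenvalues or distinct symplectic eigenvalues, respectively.

When $\g_0$ is commutative but neither (L) nor (T) holds, we have proved only the lower bound and the order $1/n$. When $\g_0$ is not commutative, we have proved only the lower bound. Our result concerns the local bound $C^n_\theta$, and the measurement depends on $\theta$. The second-order cost of first locating $\theta$ is left for future study.

\end{document}
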